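# Entropy-Regularized Optimal Policies Converge in Analytic MDPs: Vanishing Temperature Limits without Coverage or Decoupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy regularization singles out one policy at each positive temperature. Beyond tabular problems, it has been unclear whether these policies converge as the temperature vanishes. Jhaveri et al. obtained a limit by computing values at a temperature $\sigma$ much smaller than the policy temperature $\tau$. Their coverage assumption fails as soon as the optimal actions in one state form a null set.

We remove both decoupling and coverage for a class of continuous MDPs that includes real-analytic models and ReLU dynamics with Gaussian noise. In this class, the regularized optimal policies converge at every state, whatever the geometry of the optimal actions, and their return distributions converge uniformly. The proof rests on a finite expansion of the soft value function in iterated logarithms of the temperature. The expansion also gives the sharp condition, $\sigma\log(1/\sigma)=o(\tau)$, under which decoupling recovers the optimality-filtered reference policy. For $C^\infty$ models, every schedule can fail. For general Borel MDPs, we prove convergence in total variation at every finite limiting ratio $\sigma/\tau$, under an assumption weaker than coverage.

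## 1 Introduction

An MDP may have many optimal policies, and these can differ in everything but their expected return. Entropy-regularized reinforcement learning (ERL) breaks the tie by charging for divergence from a reference policy, at a price $\tau$ called the temperature. This selects a solution of the original problem only if the regularized solutions converge as $\tau\to0$. They do converge in tabular MDPs [15, 21]. Jhaveri, Wiltzer, Shafto, Bellemare, and Meger [15] leave the question open beyond that setting.

Their remedy is to play, at temperature $\tau$, the Boltzmann–Gibbs policy of the action-values computed at a second temperature $\sigma$. Their main theorem says that if $\sigma/\tau\to0$, these policies converge to the reference policy conditioned on optimal actions. It assumes that exactly maximizing actions have reference probability bounded away from zero. This rules out the usual situation in continuous control, where a state has one optimal action, or a curve of them.

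In this work, we first extend that theorem to every finite limiting ratio $\sigma/\tau$, under a weaker assumption and in total variation for all action spaces (Theorem 3.2). The ratio $1$ is ERL itself.

Our main result (Theorem 3.4) concerns the harder case, in which every optimal policy may be singular with respect to the reference. We prove that ERL converges in every *tame* MDP. Tameness is an analyticity condition on the reward, the dynamics, and the reference, and it imposes no condition on the optimal actions. The difficulty is that the entropy cost now diverges like $\log(1/\tau)$. Earlier decisions then concentrate on actions that reduce this cost, which incurs a new cost of order $\log\log(1/\tau)$, and so on. We show that this cascade stops after finitely many steps, even with a continuum of states, and that the remainder converges (Theorem 3.5).

These results carry over to distributional RL. We obtain convergence of return distributions with continuous actions, whereas the corresponding theorem of [15] requires discrete ones. We also give a single-loop control iteration that converges to these distributions.

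## 2 Preliminaries

We write $M_b(\mathsf S)$ for the bounded Borel functions on $\mathsf S$, $\|\cdot\|$ for the supremum norm, and $d_p$ for the $p$-Wasserstein distance, $1\le p<\infty$. The relation $F\asymp G$ means $G/C\le F\le CG$ for a constant $C$.

*Subanalytic* always means globally subanalytic, that is, definable in the structure $\mathbb R_{\rm an}$. Examples are polynomials, ReLU networks, and restrictions to a compact box of functions that are real-analytic near it. *Definable* means definable in the larger structure $\mathbb R_{\rm an,exp}$, which also contains $\exp$ and $\log$. Both classes are closed under composition, suprema, and limits. Since $\mathbb R_{\rm an,exp}$ is o-minimal [8], every definable function of $\tau$ has a limit in $[-\infty,\infty]$ as $\tau\downarrow0$.

For small $\tau$, we set
$$L_0=L_0(\tau):=1/\tau,\qquad L_{j+1}:=\log L_j .$$

### 2.1 Markov Decision Processes and Reinforcement Learning

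We consider Borel sets $\mathsf X\subset\mathbb R^d$ and $\mathsf A\subset\mathbb R^{d'}$, a transition kernel $P$, a reward $r\in M_b(\mathsf X\times\mathsf A)$, and a discount $\gamma\in(0,1)$. We put $(Pu)(x,a):=\int u\,dP_{x,a}$.

A policy $\pi$ is a probability kernel from $\mathsf X$ to $\mathsf A$. The law of its discounted return from $(x,a)$ is $\zeta^\pi_{x,a}$, with mean $q^\pi(x,a)$. It satisfies $\zeta^\pi=\mathcal T^\pi\zeta^\pi$. Here $(\mathcal T^\pi\zeta)_{x,a}$ is the law of $r(x,a)+\gamma Z$ when $X'\sim P_{x,a}$, $A'\sim\pi_{X'}$, and $Z\sim\zeta_{X',A'}$.

### 2.2 Entropy-Regularized Reinforcement Learning

Fix a reference policy $\rho$. For $f\in M_b(\mathsf X\times\mathsf A)$, define
$$\mathcal V_\tau f(x):=\tau\log\int e^{f(x,\cdot)/\tau}d\rho_x,\qquad (\mathcal G_\tau f)_x\propto e^{f(x,\cdot)/\tau}\rho_x,\qquad \mathcal B_\tau f:=r+\gamma P\mathcal V_\tau f.$$
Let $q_\tau$ be the fixed point of the $\gamma$-contraction $\mathcal B_\tau$. A *schedule* is a function $\sigma=\sigma(\tau)>0$ that tends to zero with $\tau$. We study the policies
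$$\pi^{\tau,\sigma}:=\mathcal G_\tau q_\sigma .$$
The optimal policy of ERL is $\pi^{\tau,\tau}$.

The *reference-optimal* action-value function $q$ of [15] is the unique bounded solution of
$$q=r+\gamma Pv,\qquad v(x)=\operatorname{ess\,sup}_{\rho_x}q(x,\cdot).$$
Put $\Delta:=v-q$ and $\mathsf A^\star(x):=\{a:\Delta(x,a)=0\}$, and note that $\Delta(x,\cdot)\ge0$ holds $\rho_x$-almost everywhere. We call $\pi$ *greedy* if $\pi_x(\mathsf A^\star(x))=1$ for all $x$. For such a policy, $q$ solves the evaluation equation, so $q^\pi=q$.

The rescaled errors $h_\tau:=(v-\mathcal V_\tau q_\tau)/\tau$ and $g_\tau:=(q-q_\tau)/\tau$ satisfy
$$g_\tau=\gamma Ph_\tau,\qquad h_\tau(x)=-\log\int e^{-\Delta/\tau-g_\tau}\,d\rho_x,\qquad \pi^{\tau,\sigma}_x\propto e^{-\Delta/\tau-(\sigma/\tau)g_\sigma}\rho_x. \tag{1}$$

The *coverage assumption* of [15] asks for a constant $p_{\rm ref}>0$ such that, for all $x$ and $\tau$, the function $q_\tau(x,\cdot)$ equals its essential supremum with $\rho_x$-probability at least $p_{\rm ref}$. The main theorem of [15] states that coverage and $\sigma/\tau\to0$ imply $\pi_x^{\tau,\sigma}\to\rho_x(\cdot\mid\mathsf A^\star(x))$. The convergence is in total variation for discrete $\mathsf A$, and weak otherwise. (The limit is written there using the classical optimal function $q^\star$, while the proof uses $q$. We use $q$ throughout.)

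### 2.3 Tame MDPs

**Definition 2.1.** An MDP with reference policy $\rho$ is *tame* if the following hold.

- **(T1)** The sets $\mathsf X$ and $\mathsf A$ are subanalytic, and $\mathsf A$ is compact. The reward is subanalytic and continuous in $a$. The reference is $\rho_x(da)=\varrho(x,a)\,da$ with $\varrho$ subanalytic.
- **(T2)** There are a compact box $\mathsf U$ and a subanalytic map $\Phi:\mathsf X\times\mathsf A\to\mathsf U$, continuous in $a$, such that for each $u\in M_b(\mathsf X)$ we have $Pu=\Gamma_u\circ\Phi$ with $\Gamma_u$ real-analytic near $\mathsf U$.
- **(T3)** For some $C$ and all $(x,a)$, we have $P_{x,a}\le C\mu$. Here $\mu$ is the measure $(1+|x|)^{-d-1}dx$ on $\mathsf X$ plus finitely many point masses.

**Example 2.2.** Given (T1), each of the following models is tame.

1. *Analytic models.* The sets $\mathsf X$ and $\mathsf A$ are compact boxes, and $P$ has a Lebesgue density that is real-analytic near $\mathsf X\times\mathsf A\times\mathsf X$. Take $\Phi$ to be the identity.
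2. *Gaussian noise.* Here $\mathsf X=\mathbb R^d$ and $P_{x,a}=\mathcal N(\Phi(x,a),\Sigma)$, with $\Sigma$ positive definite and $\Phi$ bounded, continuous, and subanalytic. For instance, $\Phi$ may be a clipped ReLU network. The function $\Gamma_u$ is a Gaussian convolution of $u$.
3. *Finitely many states.* The transition probabilities are continuous and subanalytic in $a$. Take $\Phi$ to be the vector of these probabilities, so that $\Gamma_u$ is linear.

In a tame MDP, $q$ is continuous in $a$. If every $\rho_x$ has full support, then $q=q^\star$, and greedy policies are optimal in the classical sense.

## 3 Convergence to Optimality without Coverage or Decoupling

In this section, we establish policy convergence. We begin with general Borel MDPs in which some greedy policy has finite entropy cost. Write
$$R^\pi(x):=\mathbb E^\pi_x\sum_{t\ge0}\gamma^t\,{\rm KL}(\pi_{X_t}\|\rho_{X_t}).$$

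**Assumption 3.1.** For some greedy policy $\pi$, the functions $R^\pi$ and $PR^\pi$ are finite everywhere.

**Theorem 3.2.** *Coverage implies Assumption 3.1. Under Assumption 3.1, let $h:=\inf_{\pi\text{ greedy}}R^\pi$. If $\sigma/\tau\to\lambda\in[0,\infty)$, then for every $x$,*
$$\pi^{\tau,\sigma}_x\longrightarrow\pi^{(\lambda)}_x\propto \mathbf 1_{\mathsf A^\star(x)}\,e^{-\lambda\gamma Ph(x,\cdot)}\rho_x\quad\text{in total variation.}$$
*In particular, $\pi^{\tau,\tau}$ converges to the greedy policy $\pi^{(1)}$, and $R^{\pi^{(1)}}=h$.* [Proof: B.1]

The case $\lambda=0$ contains the main theorem of [15]. However, Assumption 3.1 still forces $\rho_x(\mathsf A^\star(x))>0$. To go further, we first extend the limit policy of [15] to states where this fails.

**Definition 3.3.** The *optimality-filtered reference* is the weak limit, when it exists,
$$\pi^{\rm fil}_x:=\lim_{\epsilon\downarrow0}\rho_x\big(\cdot\mid\Delta(x,\cdot)\le\epsilon\big).$$

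If $\rho_x(\mathsf A^\star(x))>0$, this is $\rho_x(\cdot\mid\mathsf A^\star(x))$. Our main result follows.

**Theorem 3.4.** *In every tame MDP, the following limits exist weakly at every state as $\tau\to0$, and each limit is a greedy policy.*

1. *The ERL-optimal policies $\pi^{\tau,\tau}$ converge.*
2. *More generally, $\pi^{\tau,\sigma}$ converges for every definable schedule with $\sigma=O(\tau)$.*
3. *The policy $\pi^{\rm fil}$ exists, and $\pi^{\tau,\sigma}\to\pi^{\rm fil}$ for every schedule, definable or not, with $\sigma\log(1/\sigma)=o(\tau)$.*

[Proof: B.4]

By (1), understanding $\pi^{\tau,\tau}$ calls for knowing $q_\tau$ up to an error $o(\tau)$. The next theorem provides this.

**Theorem 3.5.** *In every tame MDP, there are $k<\infty$, bounded subanalytic functions $f_1,\dots,f_k$, and a function $f_\infty\in M_b(\mathsf X\times\mathsf A)$, all continuous in $a$, such that*
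$$q_\tau=q-\tau\Big(f_1\log\tfrac1\tau+f_2\log\log\tfrac1\tau+\dots+f_kL_k+f_\infty\Big)+o(\tau)$$
*uniformly on $\mathsf X\times\mathsf A$.* [Proof: B.3]

Each coefficient is obtained from the earlier ones by solving a Bellman-type equation, namely (8) or (9) below. The coefficients identify the ERL limit as
$$\lim_{\tau\to0}\pi_x^{\tau,\tau}\ \propto\ e^{-f_\infty(x,\cdot)}\,\nu_x,$$
where $\nu_x$ is, up to normalization, the weak limit of the Gibbs measures with potential $\Delta/\tau+\sum_{j=1}^kL_jf_j$.

Theorem 3.5 relies on an estimate for Laplace integrals at several scales.

**Theorem 3.6.** *Let $\mathsf X$, $\mathsf A$, and $\rho$ be as in (T1). Let $f_0,\dots,f_k$ be any bounded subanalytic functions on $\mathsf X\times\mathsf A$, and put*
$$Z_k(x,\tau):=\int\exp\Big(-\sum_{i=0}^kL_if_i(x,a)\Big)\,d\rho_x(a).$$

*(a) There are $c_0,\dots,c_{k+2}\in M_b(\mathsf X)$, $\tau_0>0$, and a subanalytic $B:\mathsf X\to[2,\infty)$ such that*
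$$\Big|\log Z_k(x,\tau)+\sum_{i=0}^{k+2}c_i(x)L_i\Big|\le\log B(x)\qquad\text{for all }x\in\mathsf X,\ \tau\le\tau_0.$$

*(b) For each $x$, there is a finite set $Y\subset\mathbb R^{k+1}$ such that, for every $D>0$, the actions with $\operatorname{dist}((f_0,\dots,f_k)(x,a),Y)>L_k^{-1/2}$ contribute $O(L_k^{-D})Z_k$ to the integral.* [Proof: B.2]

The error in (a) need not be bounded in $x$, because maximizers can merge or flatten as the state varies. But the logarithm of a subanalytic function $B\ge2$ is $\mu$-integrable, so the error becomes bounded after one transition.

### 3.1 Demonstration of Sharpness

Consider the tame MDP with states $0,1,\dots,k+1$, actions $[0,1]$, and uniform reference, defined as follows.

- State $0$ is absorbing with reward $0$.
- State $1$ pays $-a$ and moves to $0$.
- Each state $j\ge2$ pays $0$. It moves to $j-1$ with probability $a$, and to $0$ otherwise.

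**Proposition 3.7.** *In this MDP, for every $k\ge1$, the coefficient of $L_k$ in Theorem 3.5 is nonzero. Moreover, $\pi^{\tau,\sigma}\to\pi^{\rm fil}$ if and only if $\sigma\log(1/\sigma)=o(\tau)$. There is a schedule with $\sigma/\tau\to0$ along which $\pi^{\tau,\sigma}$ has no limit.* [Proof: B.5]

Thus, without coverage, the condition $\sigma/\tau\to0$ is insufficient already with three states and affine data. Analyticity cannot be weakened to smoothness either.

**Proposition 3.8.** *There is a three-state MDP with $\mathsf A=[0,1]$, uniform reference, action-independent rewards, and $C^\infty$ transition probabilities in which $\pi^{\tau,\sigma}$ fails to converge weakly for every schedule.* [Proof: B.5]

## 4 Convergent Approximation of Optimal Return Distributions

We now turn from policies to their returns.

**Theorem 4.1.** *Let $1\le p<\infty$, and let $\pi$ denote the limit of $\pi^{\tau,\sigma}$.*

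*(a) In the setting of Theorem 3.2, $d_p(\zeta^{\pi^{\tau,\sigma}}_{x,a},\zeta^\pi_{x,a})\to0$ for every $(x,a)$.*

*(b) In each case of Theorem 3.4, this convergence is uniform in $(x,a)$.* [Proof: C]

Since returns are bounded, (a) implies convergence in the integrated Wasserstein metrics of [15], with no restriction on $\mathsf A$.

Theorem 3.5 also shows that $q_\tau$ moves slowly enough to be tracked with one backup per temperature. Fix $b\ge1$, start from $\hat q_1=0$ and $\zeta_1\equiv\delta_0$, and iterate
$$\pi_n:=\mathcal G_{1/n}\hat q_n,\qquad \hat q_{n+1}:=\mathcal B_{n^{-b}}\hat q_n,\qquad\zeta_{n+1}:=\mathcal T^{\pi_n}\zeta_n.$$

**Theorem 4.2.** *In a tame MDP, let $\pi:=\lim_{\tau\to0}\pi^{\tau,\tau}$ if $b=1$, and $\pi:=\pi^{\rm fil}$ if $b>1$. Then $\pi_n\to\pi$ weakly at every state, and $\sup_{x,a}d_p((\zeta_n)_{x,a},\zeta^\pi_{x,a})\to0$.* [Proof: C]

## 5 Related Work

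Temperature decoupling, reference-optimality, and the optimality-filtered reference are due to Jhaveri et al. [15]. For finite MDPs, Müller and Cayci [21] identify the ERL limit as the generalized maximum entropy optimal policy and prove exponential rates. The analogous selection principle for linear programs goes back to Cominetti and San Martín [5]. Theorem 3.2 extends this principle to Borel MDPs. In general spaces, Kerimkulov et al. [17] analyze policy optimization for the regularized problem. Sethi, Šiška, and Zhang [24] bound the bias of regularized values in continuous time. Letcher et al. [19] use definability of tabular soft values in the temperature, for a different purpose. We know of no earlier convergence theorem for ERL policies in continuous MDPs that allows arbitrary null sets of optimal actions.

For one fixed potential, limits of Gibbs measures are classical; see Hwang [14], and [1, 18] for analytic potentials. The existence of $\pi^{\rm fil}$ belongs to this circle of ideas. Parametric exponential integrals over subanalytic sets are studied in [16]. In ERL, the potential depends on the temperature through a fixed-point equation in a function space, which is why Theorems 3.5 and 3.6 are needed. Our tools are the preparation theorem [9, 20, 23], the integration theorem [4, 6], and Frisch's theorem [12].

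Proposition 3.8 adapts the competing-wells mechanism behind the nonconvergent Gibbs measures of [7, 10]. A similar selection problem arises in entropic optimal transport, with recent positive [22] and negative [13] answers.

The instability of distributional control under ties was observed in [2]; see also [3]. The Bellman equation for characteristic functions, which we use in Appendix C, was studied by Farahmand [11].

## 6 Discussion

In tame MDPs, entropy regularization selects a greedy policy without further intervention. Decoupling changes which policy is selected, and it needs an extra logarithm to guarantee the filtered reference.

The results have limitations. Conditions (T2) and (T3) exclude general deterministic dynamics on a continuum of states, and we do not know whether Theorem 3.4 holds there. Our convergence statements for policies also carry no rate. For ERL itself, convergence can be extremely slow: in the MDP of Section 3.1, the mean action at state $k+1$ tends to zero like $1/(\gamma L_k)$. Rates for strongly decoupled schedules are a natural next question.

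## A Subanalytic Volumes and Gibbs Measures

Functions are extended by zero outside their domains. Besides o-minimality, we use three published results.

**(P) Preparation** [9, 20, 23]. Let $\varphi_1,\dots,\varphi_l$ be subanalytic functions of $(\theta,t)\in\mathbb R^n\times\mathbb R$. The space has a finite partition into subanalytic cells, each a graph or a band between graphs over a set of parameters $\theta$, such that on each cell
$$|\varphi_i(\theta,t)|\asymp a_i(\theta)\,|t-\xi(\theta)|^{\alpha_i}.$$
Here $\alpha_i\in\mathbb Q$, the functions $a_i\ge0$ and $\xi$ are subanalytic, and $t\ne\xi(\theta)$ on the cell. The *center* $\xi$ is the same for all $i$. Bands may be unbounded.

**(I) Integration** [4, 6]. If $w(\theta,a)$ is subanalytic and integrable in $a$ for every $\theta$, then $\theta\mapsto\int w(\theta,a)\,da$ is definable. When $w\ge0$, we call this function a *volume function*.

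**(N) Noetherianity** [12]. The ring of germs of real-analytic functions along a compact box is Noetherian.

We also use the elementary inequality
$$\log(2+cb)\le c\log(2+b)\qquad(c\ge1,\ b\ge0).\tag{2}$$

The first lemma is a version, free of cancellations, of the argument behind (I).

**Lemma A.1.** *Every volume function satisfies $W\asymp\sum_ia_i\prod_j\log(2+b_{ij})$ for finitely many subanalytic functions $a_i,b_{ij}\ge0$.*

*Proof.* We integrate one term $a\prod_j\log(2+b_j)$ in one variable $t$. We show that the integral diverges exactly on a subanalytic set of parameters, and is comparable to a sum of the stated form elsewhere. The lemma then follows by Tonelli's theorem. Indeed, at each stage the divergence set is null in the remaining integration variables, so the function can be set to zero there.

Prepare $a$ and the $b_j$. On a band, $s=|t-\xi|$ ranges over an interval $(s_-,s_+)$, and we have $a\asymp a's^\alpha$ and $b_j\asymp b_j's^{\alpha_j}$. Refine the cells so that each $b_j's^{\alpha_j}$ stays on one side of $1$. Then
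$$\log(2+b_j)\asymp\ell_j(s):=1+\log^+(b_j's^{\alpha_j}),$$
and $\ell_j\ge1$ is an affine function of $\log s$ with bounded slope. In particular, $\ell_j(s)\le C\ell_j(s')(1+|\log(s/s')|)$.

Put $\ell:=\prod_j\ell_j$. If $s_+\le2s_-$, the integral over the band is comparable to $a'(s_+-s_-)s_-^\alpha\ell(s_-)$. Otherwise, when finite, it is comparable to
$$\begin{cases}a's_+^{\alpha+1}\ell(s_+)&\text{if }\alpha>-1,\\ a's_-^{\alpha+1}\ell(s_-)&\text{if }\alpha<-1,\\ a'\log(2+s_+/s_-)\,\ell(\sqrt{s_-s_+})&\text{if }\alpha=-1.\end{cases}$$
The first two cases follow from the bound on $\ell_j$ above. For the last, a positive affine function on an interval is at most twice its midpoint value, and is at least half that value on the middle half.

Divergence occurs exactly when $a'>0$ and either $s_+=\infty$ with $\alpha\ge-1$, or $s_-=0$ with $\alpha\le-1$. All these case distinctions are subanalytic. ∎

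**Lemma A.2.** *Let $W(\theta,t)$, $t\in\mathbb R$, be a volume function. There are $K$ and subanalytic functions $\xi_1(\theta),\dots,\xi_K(\theta)$ such that, whenever $[t,t']$ has distance at least $\delta>0$ from every $\xi_i(\theta)$,*
$$W(\theta,t')\le K\big(1+(t'-t)/\delta\big)^KW(\theta,t).$$

*Proof.* Prepare all the functions in Lemma A.1, and let the $\xi_i$ list the centers and cell boundaries. Then $\{\theta\}\times[t,t']$ lies in one cell. If $\xi$ is its center, the ratio $|t'-\xi|/|t-\xi|$ and its inverse are at most $1+(t'-t)/\delta$. Apply (2) to each logarithm. ∎

Given a subanalytic $B:\mathsf X\to[2,\infty)$ and $N\ge2$, call $s=(s_0,\dots,s_j)$ *separated at $x$* if
$$0<s_i\le s_{i+1}^N\quad(i<j),\qquad 0<s_j\le1/B(x).$$
Enlarging $B$ or $N$ shrinks this region. Hence finitely many applications of the next lemma can share the same $B$ and $N$.

**Lemma A.3.** *For suitable $B$ and $N$, the following hold for all $x$ and all $s$ separated at $x$.*

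*(a) If $\varphi(x,s)$ is subanalytic, then $|\varphi|\asymp u(x)s^{\alpha(x)}$. Here $u\ge0$ and $\alpha$ are subanalytic, and $\alpha$ takes finitely many values in $\mathbb Q^{j+1}$.*

*(b) If $\varphi$ is also bounded, then $y(x):=\lim_{s_j\downarrow0}\cdots\lim_{s_0\downarrow0}\varphi(x,s)$ is subanalytic, and $|\varphi(x,s)-y(x)|\le s_j^c$ for a constant $c>0$.*

*(c) A volume function $W(x,s)$ is within a factor $B(x)$ of*
$$\sum_{(\alpha,m)\in E(x)}\ \prod_i s_i^{\alpha_i}|\log s_i|^{m_i},$$
*where $x\mapsto E(x)$ is a Borel map into the subsets of a fixed finite subset of $\mathbb Q^{j+1}\times\mathbb Z_{\ge0}^{j+1}$.*

*Proof.* (a) Prepare $\varphi$ in $s_0$, with parameter $z=(x,s_1,\dots,s_j)$. Let $\eta(z)$ be half the minimum of $1$ and the nonzero absolute values of the centers and cell boundaries at $z$. The interval $0<s_0<\eta(z)$ lies in one cell, and on it $|s_0-\xi|$ either equals $s_0$ or is comparable to $|\xi|$. So $|\varphi|\asymp u_0(z)s_0^{\alpha_0(z)}$ there, with $\alpha_0$ taking finitely many values. If $j=0$, take $B=2/\eta$.

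If $j>0$, apply induction to $u_0$, to $\eta$, and to the indicators of the level sets of $\alpha_0$. For fixed $x$, each indicator is either always zero or never zero on the separated region. So $\alpha_0$ depends only on $x$ there. Also $\eta\ge u'(x)s_1^C$ for some subanalytic $u'>0$. Enlarging $B$ and $N$ gives $\eta>s_1^N\ge s_0$, which completes the induction.

For (b) and (c), note that $|\log s_l|\le|\log s_i|/N$ when $l>i$. Therefore, if $\alpha_i$ is the first nonzero entry of $\alpha$ and $N$ is large,
$$\tfrac12\le\frac{\log s^\alpha}{\alpha_i\log s_i}\le2.\tag{3}$$

(b) One-sided limits of bounded subanalytic functions exist and are subanalytic. Apply (a) to $\varphi-y$. Its iterated limit is zero, so either $u(x)=0$, or $\alpha(x)$ has a first nonzero entry $\alpha_i>0$. In the latter case, (3) gives $|\varphi-y|\le Cu(x)s_j^{\alpha_i/2}$. This is at most $s_j^{\alpha_i/4}$ after enlarging $B$.

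(c) Apply (a) to the functions in Lemma A.1. By (2), each logarithmic factor is either constant or comparable to some $\log(2+s^\alpha)$, up to a subanalytic factor in $x$. By (3), $\log(2+s^\alpha)\asymp|\log s_i|$ if the first nonzero entry $\alpha_i$ is negative, and $\log(2+s^\alpha)\asymp1$ otherwise. Discard the terms whose coefficient vanishes at $x$. Absorb the other coefficients and their inverses into $B$. ∎

**Lemma A.4.** *If $B:\mathsf X\to[2,\infty)$ is subanalytic, then $\log B\in L^1(\mu)$.*

*Proof.* The volume function $W(s)=\int_{\mathsf X}\mathbf 1\{sB(x)>1\}(1+|x|)^{-d-1}dx$ tends to zero with $s$. Apply Lemma A.3(c) with a one-point parameter space. All powers of $s$ that occur must be positive, so $W(s)=O(s^c)$ for some $c>0$. Hence $\log B$ has exponential tails for the continuous part of $\mu$. The atoms contribute a finite amount. ∎

**Lemma A.5.** *Let $\rho$ be a probability measure on a compact subanalytic set $\mathsf A$ with a subanalytic density, and let $f:\mathsf A\to\mathbb R^{k+1}$ be bounded and subanalytic. For definable functions $\theta(\tau)\in\mathbb R^{k+1}$ and $c(\tau)\in\mathbb R$, put $\nu^\tau:=e^{c(\tau)-\theta(\tau)\cdot f}\rho$. As $\tau\to0$, the mass $\nu^\tau(\mathsf A)$ converges in $[0,\infty]$, and $\nu^\tau/\nu^\tau(\mathsf A)$ converges weakly.*

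*Proof.* For a polynomial $\varphi$ with $0\le\varphi\le1$ on $\mathsf A$, let
$$W_\varphi(\theta,t):=\int_{\{\theta\cdot f\le t\}}\varphi\,d\rho,\qquad S(\theta):=\sup_te^{-t}W_1(\theta,t)\in(0,\infty).$$
Both are definable by (I). Take $\xi_1,\dots,\xi_K$ from Lemma A.2 for $W_1$. If $t$ has distance $\delta>0$ from these points, that lemma applied to $[t-\delta/2,t]$ gives
$$e^{-t}W_\varphi(\theta,t)\le K2^Ke^{-\delta/2}S(\theta).$$

Let $\chi_i(\theta,s)$ indicate that $i$ is the least index for which $\xi_i$ is nearest to $\xi_i+s$. By Tonelli's theorem,
$$\frac1S\int\varphi\,e^{-\theta\cdot f}d\rho=\sum_i\int_{\mathbb R}\chi_i(\theta,s)\frac{e^{-\xi_i-s}W_\varphi(\theta,\xi_i+s)}S\,ds.$$
Set $\theta=\theta(\tau)$. For fixed $s$, each integrand is definable in $\tau$ and bounded by $K2^Ke^{-|s|/2}$, so it converges. By dominated convergence, the left side has a finite limit. For $\varphi=1$, this limit is at least $1$, since $W_1$ is nondecreasing in $t$.

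By density of polynomials, $S^{-1}e^{-\theta\cdot f}\rho$ converges weakly to a finite nonzero measure. Finally, the remaining factor $e^{c(\tau)}S(\theta(\tau))$ is definable, so it converges in $[0,\infty]$. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3.2

By (1), $h_\tau$ is the fixed point of the monotone $\gamma$-contraction
$$u\mapsto-\log\int e^{-\Delta/\tau-\gamma Pu}d\rho_x.$$
This map preserves nonnegativity and increases as $\tau$ decreases. Hence $h_\tau\uparrow\bar h$ for some Borel $\bar h:\mathsf X\to[0,\infty]$, and $g_\tau\uparrow\bar g:=\gamma P\bar h$. By dominated convergence,
$$e^{-\bar h(x)}=\int_{\mathsf A^\star(x)}e^{-\bar g}\,d\rho_x.$$

For any greedy $\pi$, the Donsker–Varadhan inequality gives
$$h_\tau(x)\le{\rm KL}(\pi_x\|\rho_x)+\gamma\int Ph_\tau\,d\pi_x.$$
Iterating and using that $h_\tau$ is bounded, we get $h_\tau\le R^\pi$. Thus $\bar h\le R^\pi$.

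Suppose that $\bar h$ is finite everywhere. Then $\bar\pi_x:=\mathbf 1_{\mathsf A^\star(x)}e^{\bar h-\bar g}\rho_x$ is a greedy policy, and
$${\rm KL}(\bar\pi_x\|\rho_x)+\gamma\int P\bar h\,d\bar\pi_x=\bar h(x).$$
Iterating and dropping the nonnegative remainder gives $R^{\bar\pi}\le\bar h$. So $\bar h=h=R^{\bar\pi}$ and $\bar\pi=\pi^{(1)}$.

Under coverage, $\mathcal V_\tau q_\tau\ge v-\tau\gamma\|h_\tau\|+\tau\log p_{\rm ref}$. Hence $\bar h\le\log(1/p_{\rm ref})/(1-\gamma)$, and $\bar\pi$ satisfies Assumption 3.1.

Under Assumption 3.1, $\bar h$ and $\bar g$ are finite everywhere, and $\rho_x(\mathsf A^\star(x))>0$. The unnormalized density of $\pi_x^{\tau,\sigma}$ in (1) is at most $1$ almost everywhere. It converges almost everywhere to $\mathbf 1_{\mathsf A^\star(x)}e^{-\lambda\bar g}$, which has positive integral. Dominated convergence gives convergence in total variation. ∎

### B.2 Proof of Theorem 3.6

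Fix $M>\max_i\|f_i\|$. Constants $C$, and the threshold for "small $\tau$", do not depend on $x$. For $j\le k$, let $Z_j$ be the integral formed from $f_0,\dots,f_j$.

**Step 1: Exceptional values.** We construct finite families $Y_0,\dots,Y_k$ of subanalytic functions $\mathsf X\to[-M,M]$. We write $Y_j(x)$ for the set of their values at $x$.

Given $y\in Y_0\times\dots\times Y_{j-1}$ and $s=(s_0,\dots,s_{j-1})$, consider the volume function
$$F_y(x,s,t):=\rho_x\{a: f_i(x,a)\le y_i(x)+s_i\text{ for all }i<j,\ f_j(x,a)\le t\}.$$
For $j=0$, the tuples $y$ and $s$ are empty. Lemma A.2 gives functions $\xi_l(x,s)$, which we clip to $[-M,M]$. Let $Y_j$ consist of the constants $\pm M$ and the iterated limits in $s$ of all the clipped functions, over all $y$.

Choose $B$ and $N$ large. If $(s,\delta)$ is separated at $x$, then by Lemma A.3(b) each clipped function is within $s_{j-1}^c\le\delta^{Nc}\le\delta/2$ of $Y_j(x)$. For $j=0$, it belongs to $Y_0(x)$. Thus, after increasing $K$,
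$$F_y(x,s,t')\le K\big(1+(t'-t)/\delta\big)^KF_y(x,s,t)\tag{4}$$
whenever $(s,\delta)$ is separated and $[t,t']\subset[-M,M]$ has distance at least $\delta$ from $Y_j(x)$.

We also choose $B$ and $N$ so that Lemma A.3(c) applies to each function
$$G_y(x,s_0,\dots,s_k):=\rho_x\{f_i\le y_i(x)+s_i\text{ for all }i\le k\},\qquad y\in Y_0\times\dots\times Y_k.$$

**Step 2: Concentration.** Until Step 4, assume that $L_{k-1}\ge B(x)^{2N}$. For $k=0$, no such assumption is made. Fix $D>K+2kM$, and set
$$\delta_i:=\frac1{B(x)L_i},\qquad w_i:=\frac{D\log(1/\delta_i)}{L_i},\qquad\kappa_i(ds):=L_ie^{-L_is}\,\mathbf 1_{[\delta_i,2w_i]}(s)\,ds.$$
For small $\tau$, we have $L_iw_i\ge1$. For $i<k$, we have $B^N\le L_i^{1/2}$, and hence
$$2w_i\le\delta_{i+1}^N,\qquad[\delta_i,2w_i]\subset[L_i^{-2},L_i^{-1/2}].$$
So $(s_0,\dots,s_{j-1},\delta_j)$ is separated whenever $j\le k$ and each $s_i$ is in the support of $\kappa_i$. A direct computation gives
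$$\kappa_i([u,\infty))\le e^{-L_iu}\quad(u\in\mathbb R),\qquad\kappa_i([u,\infty))\ge\tfrac15e^{-L_iu}\quad(-\delta_i\le u\le w_i).$$

Let $\mathsf E_j$ be the set of actions with $f_i\in Y_i(x)+[-\delta_i,w_i]$ for all $i<j$. For $y\in Y_0\times\dots\times Y_{j-1}$, define
$$\begin{aligned}H_y(t)&:=e^{-\sum_{i<j}L_iy_i}\int F_y(x,s,t)\prod_{i<j}\kappa_i(ds_i)\\&=\int_{\{f_j\le t\}}\prod_{i<j}e^{-L_iy_i}\kappa_i([f_i-y_i,\infty))\,d\rho_x.\end{aligned}$$
By the first expression, $H_y$ satisfies (4) with $\delta=\delta_j$. By the second,
$$e^{-L_jt}H_y(t)\le Z_j,\qquad\int_{\mathsf E_j\cap\{f_j\le t\}}e^{-\sum_{i<j}L_if_i}\,d\rho_x\le5^j\sum_yH_y(t).\tag{5}$$

On $\mathsf E_j\setminus\mathsf E_{j+1}$, we have $z+w_j<f_j<z'-\delta_j$ for some consecutive points $z<z'$ of $Y_j(x)$. Summing over such pairs and using (4) and (5),
$$\begin{aligned}\int_{\mathsf E_j\setminus\mathsf E_{j+1}}e^{-\sum_{i\le j}L_if_i}\,d\rho_x&\le C\sum_{y,z}e^{-L_j(z+w_j)}H_y(z'-\delta_j)\\&\le C\delta_j^{D-K}\sum_{y,z}e^{-L_jz}H_y(z+\delta_j)\\&\le C\delta_j^{D-K}Z_j.\end{aligned}$$
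The terms with $i>j$ change the integrand by a factor between $L_j^{-kM}$ and $L_j^{kM}$. Therefore
$$\int_{\mathsf E_j\setminus\mathsf E_{j+1}}e^{-\sum_{i\le k}L_if_i}\,d\rho_x\le CL_j^{K+2kM-D}Z_k\qquad(0\le j\le k).\tag{6}$$

For fixed $x$, the standing assumption eventually holds, and $\max_iw_i=o(L_k^{-1/2})$. The set $Y=\prod_iY_i(x)$ does not depend on $D$, which can be taken arbitrarily large. This proves (b).

**Step 3: Evaluation.** Write $\approx$ for equality up to a factor bounded above and below by positive subanalytic functions of $x$. By (6), $\mathsf E_k$ carries at least half of $Z_k$ for small $\tau$. So (5) with $j=k$ gives
$$Z_k\le C\sum_y\int_{-M}^\infty L_ke^{-L_kt}H_y(t)\,dt.$$

Given $t\ge-M$, let $z$ be the largest point of $Y_k(x)$ with $z\le t+\delta_k$. Then
$$H_y(t)\le K\big(1+BL_k|t-z|\big)^KH_y(z+\delta_k).$$
If $t\le z+\delta_k$ or $z=M$, this holds because $H_y$ is nondecreasing and is constant on $[M,\infty)$. Otherwise it follows from (4). Integrating over $t\ge z-\delta_k$ yields
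$$Z_k\le CB^K\sum_{y,z}e^{-L_kz}H_y(z+\delta_k).$$
By (5), each summand is at most $2Z_k$. Hence
$$Z_k\approx\sum_{y\in Y_0\times\dots\times Y_k}e^{-\sum_{i\le k}L_iy_i(x)}\int G_y(x,s,\delta_k)\prod_{i<k}\kappa_i(ds_i).$$

Now insert Lemma A.3(c). For $i<k$, we have $|\log s|\asymp L_{i+1}$ on the support of $\kappa_i$, so
$$\int s^\alpha|\log s|^m\,d\kappa_i\asymp L_i^{-\alpha}L_{i+1}^m\int_{1/B}^{2L_iw_i}u^\alpha e^{-u}du\approx L_i^{-\alpha}L_{i+1}^m.$$
Likewise, $\delta_k^\alpha|\log\delta_k|^m\approx L_k^{-\alpha}L_{k+1}^m$. Since $L_i^{-\alpha}L_{i+1}^m=\exp(-\alpha L_{i+1}+mL_{i+2})$, we obtain
$$Z_k\approx\sum_{\iota\in I(x)}\exp\Big(-\sum_{i=0}^{k+2}c_i^\iota(x)L_i\Big).\tag{7}$$
Here the $c^\iota$ are finitely many bounded subanalytic maps. The index set $I(x)$ is Borel in $x$, and it is nonempty because $Z_k>0$.

Let $c(x)$ be the lexicographically least of the vectors $c^\iota(x)$, $\iota\in I(x)$. Let $\eta(x)$ be the minimum of $1$ and all nonzero numbers $|c_i^\iota(x)-c_i^{\iota'}(x)|$, over the whole finite family. This is a positive subanalytic function.

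Suppose that $\iota\in I(x)$ and that $c^\iota(x)$ first differs from $c(x)$ at index $i$. Then
$$\sum_l(c_l^\iota-c_l)L_l\ge\eta L_i-C\log L_i\ge-C\log(C/\eta).$$
So every term of (7) is at most $(C/\eta)^C$ times the term of $c$. Thus $Z_k\approx\exp(-\sum_ic_iL_i)$, which is (a) under the standing assumption.

**Step 4: The remaining states.** We use induction on $k$, the case $k=0$ being complete. We have $|\log Z_k-\log Z_{k-1}|\le ML_k$. Letting $\tau\to0$ at fixed $x$ shows that $c_0,\dots,c_{k-1}$ agree with the corresponding coefficients for $Z_{k-1}$.

If $L_{k-1}<B(x)^{2N}$, then $L_k$, $L_{k+1}$, and $L_{k+2}$ are all at most $2N\log B(x)$. The estimate for $Z_{k-1}$ then gives the estimate for $Z_k$, with an additional error $C\log B(x)$. Enlarging the final function $B$ proves (a). ∎

The coefficients $c_i$ are unique, since $L_i\to\infty$ and $L_i/L_{i+1}\to\infty$ for every $i$.

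### B.3 Proof of Theorem 3.5

By (T2), $Pu$ is bounded, subanalytic, and continuous in $a$ for every $u\in M_b(\mathsf X)$. In particular, so is $q$. A subanalytic set has positive Lebesgue measure exactly when it has nonempty interior. Hence
$$v(x)=\sup\big\{t:\{a:q(x,a)>t,\ \varrho(x,a)>0\}\text{ has nonempty interior}\big\}$$
is subanalytic, and so is $f_0:=\Delta$.

**Step 1: The coefficients.** Let $\mathcal C_j(f_0,\dots,f_j)$ be the coefficient $c_j$ that Theorem 3.6(a) assigns to $Z_j$. Replacing $f_j$ by $f_j'$ changes $\log Z_j$ by at most $L_j\|f_j-f_j'\|$. So it leaves $c_0,\dots,c_{j-1}$ unchanged and changes $c_j$ by at most $\|f_j-f_j'\|$. By the contraction principle in $M_b(\mathsf X)$, we can therefore solve, successively for $j=1,2,\dots$,
$$u_j=\mathcal C_j(f_0,\dots,f_{j-1},\gamma Pu_j),\qquad f_j:=\gamma Pu_j.\tag{8}$$

For $k\ge j$, we have $\log Z_k-\log Z_j=O(L_{j+1})$. Thus the coefficients of $Z_k$ satisfy $c_j=u_j$ for $1\le j\le k$. Also $c_0(x)=\operatorname{ess\,inf}_{\rho_x}\Delta(x,\cdot)=0$.

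**Step 2: Termination.** We find $k$ for which $c_{k+1}=c_{k+2}=0$.

Apply (N) on $\mathsf U\times\mathsf U$. The ideal generated by the functions $\Gamma_{u_j}(z)-\Gamma_{u_j}(z')$, $j\ge1$, is generated by those with $j\le l$, for some $l$. Consequently, for every $j\ge1$ and all $x,a,a'$,
$$|f_j(x,a)-f_j(x,a')|\le C_j\sum_{i=1}^l|f_i(x,a)-f_i(x,a')|.$$

Set $k:=l+2$, fix $x$, and write $\mathbf f:=(f_0,\dots,f_l)(x,\cdot)$. By the last display and Lipschitz extension, $f_j(x,\cdot)=\Psi_j\circ\mathbf f$ for $j=l+1,l+2$, with $\Psi_j$ Lipschitz on $\mathbb R^{l+1}$.

Take the finite set $Y$ from Theorem 3.6(b) for $Z_l$. Partition $\mathsf A$ into subanalytic sets $\mathsf A_y$, $y\in Y$, according to the point of $Y$ nearest to $\mathbf f(a)$, with ties broken in a fixed order. We claim that
$$Z_k=(1+o(1))\sum_{y\in Y}e^{-L_{l+1}\Psi_{l+1}(y)-L_{l+2}\Psi_{l+2}(y)}\int_{\mathsf A_y}e^{-\sum_{i\le l}L_if_i}\,d\rho_x.$$
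Where $\operatorname{dist}(\mathbf f,Y)\le L_l^{-1/2}$, the exponents on the two sides differ by $O(L_{l+1}L_l^{-1/2})=o(1)$. Everywhere, both integrands are within a factor $L_l^C$ of the integrand of $Z_l$. By Theorem 3.6(b), the remaining actions therefore contribute $o(Z_k)$ to either side. This proves the claim.

Apply Theorem 3.6(a), with a single state, to $\rho_x$ conditioned on each $\mathsf A_y$ of positive measure. Every nonzero summand above is then comparable to the exponential of a linear combination of $L_0,\dots,L_{l+2}$. The same holds for their finite sum. By uniqueness of coefficients, $c_{k+1}(x)=c_{k+2}(x)=0$. The integer $k$ does not depend on $x$.

**Step 3: The remainder.** Define
$$\nu_x^\tau:=\exp\Big(-L_0f_0(x,\cdot)+\sum_{j=1}^kL_j\big(u_j(x)-f_j(x,\cdot)\big)\Big)\rho_x.$$
By Steps 1 and 2 and Theorem 3.6(a), its mass lies in $[1/B(x),B(x)]$ for all $x$ and all $\tau\le\tau_0$. By Lemma A.5, it converges weakly to a measure $\nu_x=\nu^0_x$ with the same mass bounds.

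Let $\mathscr C$ be the Banach space of functions in $M_b(\mathsf X\times\mathsf A)$ that are continuous in $a$. By (T3), $\|Pu\|\le C\|u\|_{L^1(\mu)}$. By truncation and (T2), $P$ therefore maps $L^1(\mu)$ continuously into $\mathscr C$. For $0\le\tau\le\tau_0$ and $f\in\mathscr C$, set
$$\mathcal S_\tau f:=\gamma P\Big[x\mapsto-\log\int e^{-f(x,\cdot)}d\nu_x^\tau\Big].$$
The function in brackets is Borel; for $\tau=0$, it is the pointwise limit of those with $\tau>0$. It is bounded in absolute value by $\|f\|+\log B$, which is $\mu$-integrable by Lemma A.4.

Hence each $\mathcal S_\tau$ maps $\mathscr C$ to itself, and it is a $\gamma$-contraction. By dominated convergence, $\|\mathcal S_\tau f-\mathcal S_0f\|\to0$ for each $f\in\mathscr C$. Let $f_\infty$ be the solution of
$$f_\infty=\mathcal S_0f_\infty.\tag{9}$$

By (1) and (8), the function $e_\tau:=g_\tau-\sum_{j=1}^kL_jf_j\in\mathscr C$ satisfies $e_\tau=\mathcal S_\tau e_\tau$. Therefore
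$$\|e_\tau-f_\infty\|\le\frac{\|\mathcal S_\tau f_\infty-\mathcal S_0f_\infty\|}{1-\gamma}\longrightarrow0.$$
Since $q_\tau=q-\tau g_\tau$, the theorem follows. ∎

### B.4 Proof of Theorem 3.4

Fix $x$.

*Parts 1 and 2.* The ratio $\sigma/\tau$ is definable and bounded, so it has a finite limit $\lambda$. By (1) and Theorem 3.5,
$$\pi_x^{\tau,\sigma}\propto e^{-\lambda f_\infty+o(1)}\cdot\exp\Big(-\frac\Delta\tau-\frac\sigma\tau\sum_{j=1}^kL_j(\sigma)f_j\Big)\rho_x,$$
with $o(1)$ uniform in $a$. After normalization, the second factor converges weakly by Lemma A.5. The first converges uniformly to a positive continuous function. So $\pi_x^{\tau,\sigma}$ converges weakly. For $\sigma=\tau$, the limit is proportional to $e^{-f_\infty}\nu_x$.

*Part 3.* For $\epsilon>0$, let $\rho^\epsilon:=\rho_x(\cdot\mid\Delta\le\epsilon)$. The conditioning event has positive probability by the definition of $v$. For every polynomial $\varphi$, the function $\epsilon\mapsto\int\varphi\,d\rho^\epsilon$ is bounded, and it is definable by (I). It therefore converges, so $\pi_x^{\rm fil}$ exists.

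Almost everywhere, we have
$$e^{-\Delta/\tau}=\int_0^\infty\mathbf 1\{\Delta\le\epsilon\}\,\tau^{-1}e^{-\epsilon/\tau}d\epsilon.$$
Thus $(\mathcal G_\tau q)_x$ is a mixture of the measures $\rho^\epsilon$. For $\eta>0$, the mixing measure gives $[\eta,\infty)$ mass at most $e^{-\eta/(2\tau)}/\rho_x(\Delta\le\eta/2)$, which tends to zero. So $(\mathcal G_\tau q)_x\to\pi_x^{\rm fil}$.

By Theorem 3.5, $(\sigma/\tau)\|g_\sigma\|=O(\sigma\log(1/\sigma)/\tau)\to0$. By (1), $\pi_x^{\tau,\sigma}$ has the same limit.

*Greediness.* Each limit is a kernel, being a pointwise weak limit of kernels. Since $\|\sigma g_\sigma\|\to0$, for each $\eta>0$ and small $\tau$ we have
$$\pi_x^{\tau,\sigma}(\Delta>\eta)\le\frac{e^{-\eta/(4\tau)}}{\rho_x(\Delta\le\eta/2)}.$$
The set $\{\Delta<0\}$ is $\rho_x$-null, so $\int|\Delta|\,d\pi_x^{\tau,\sigma}\to0$. As $\Delta(x,\cdot)$ is continuous, the limit is carried by $\mathsf A^\star(x)$. ∎

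### B.5 Proofs of Propositions 3.7 and 3.8

*Proof of Proposition 3.7.* Here $v=0$, $\Delta(1,a)=a$, and $\Delta=0$ at all other states. Put $\psi(t):=-\log\int_0^1e^{-ta}da$, which equals $\log t+o(1)$ as $t\to\infty$. By (1), we have $h_\tau(0)=0$ and
$$h_\tau(1)=\psi(1/\tau)=L_1+o(1),\qquad h_\tau(j)=\psi\big(\gamma h_\tau(j-1)\big)=L_j+\log\gamma+o(1)\quad(j\ge2).$$
Thus $g_\tau(k+1,a)=\gamma aL_k+O(1)$, which proves the first claim.

At state $2$, the policy $\pi^{\rm fil}$ is uniform, while $\pi^{\tau,\sigma}$ has density proportional to $e^{-ta}$ with
$$t=\gamma\frac\sigma\tau\big(\log(1/\sigma)+o(1)\big).$$
These measures converge to the uniform one only if $t\to0$. Together with Theorem 3.4, this proves the second claim. Finally, the schedule $\sigma=\tau(2+\sin(1/\tau))/\log(1/\tau)$ gives $t=\gamma(2+\sin(1/\tau))+o(1)$, so there is no limit. ∎

*Proof of Proposition 3.8.* Put $\chi(b):=(3+\sin\log b)/b$. Choose a $C^\infty$ function $\varphi:[0,1]\to[0,1]$, positive on $(0,1)$, with $\varphi(a)=e^{-1/a}$ for small $a>0$ and $\varphi(1-b)=e^{-\chi(b)}$ for small $b>0$.

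The state $x_0$ pays $0$. With probability $\varphi(a)$, it moves to an absorbing state with reward $-(1-\gamma)/\gamma$. Otherwise it moves to an absorbing state with reward $0$. Then $q_\sigma(x_0,\cdot)=-\varphi$ for all $\sigma$, so $\pi^{\tau,\sigma}_{x_0}\propto e^{-\varphi/\tau}da$.

Let $\ell:=\log(1/\tau)$. The weight $e^{-\varphi/\tau}$ is $1-o(1)$ where $-\log\varphi\ge\ell+\sqrt\ell$, and it is $o(1/\ell)$ where $-\log\varphi\le\ell-\sqrt\ell$. Since $d\log\chi/d\log b\le-1/2$, the function $\chi$ is invertible, and $\chi^{-1}(\ell\pm\sqrt\ell)\sim\chi^{-1}(\ell)$.

The measure therefore concentrates near $0$ and $1$, with unnormalized masses asymptotic to $1/\ell$ and $\chi^{-1}(\ell)$. Their ratio is asymptotic to $\ell\chi^{-1}(\ell)=3+\sin\log\chi^{-1}(\ell)$, which oscillates between $2$ and $4$. ∎

## C Proofs for Section 4

All return laws below are supported in $[-\bar r,\bar r]$, where $\bar r:=\|r\|/(1-\gamma)$. On this interval, $d_p$ metrizes weak convergence.

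*Proof of Theorem 4.1.* (a) Start the trajectories of $\pi^{\tau,\sigma}$ and $\pi$ at $(x,a)$. As long as they agree, couple their actions maximally and use common transitions. The probability that they separate by time $H$ is at most
$$\sum_{t=1}^H\mathbb E^\pi_{x,a}\big\|\pi^{\tau,\sigma}_{X_t}-\pi_{X_t}\big\|_{\rm TV}.$$
This tends to zero by Theorem 3.2 and dominated convergence. If the trajectories agree up to time $H$, their returns differ by at most $2\bar r\gamma^H$. Let $\tau\to0$ and then $H\to\infty$.

(b) Apply Lemma C.1 below along any sequence $\tau_n\to0$. ∎

*Proof of Theorem 4.2.* Put $\sigma_n:=n^{-b}$ and $\epsilon_n:=\|\hat q_n-q_{\sigma_n}\|$. For $j\ge1$, the derivative of $\sigma L_j(\sigma)$ is $O(\log(1/\sigma))$. So Theorem 3.5 gives
$$\|q_{\sigma_{n+1}}-q_{\sigma_n}\|=O(\sigma_nn^{-1}\log n)+o(\sigma_n)=o(\sigma_n).$$
By contraction, $\epsilon_{n+1}\le\gamma\epsilon_n+o(\sigma_n)$. Since $\sigma_{n+1}/\sigma_n\to1$, it follows that $\epsilon_n=o(\sigma_n)$, and so $n\epsilon_n\to0$.

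The density of $\pi_n$ with respect to $\pi^{1/n,\sigma_n}$ lies between $e^{-2n\epsilon_n}$ and $e^{2n\epsilon_n}$. Hence $\pi_n\to\pi$, by Theorem 3.4 with $\sigma=\tau^b$. Lemma C.1 completes the proof. ∎

### C.1 Supplemental Lemma for Section 4

**Lemma C.1.** *In a tame MDP, let $\pi_n\to\pi$ weakly at every state. Let $\zeta_n$ be kernels supported in $[-\bar r,\bar r]$. Suppose that either $\zeta_n=\mathcal T^{\pi_n}\zeta_n$ for all $n$, or $\zeta_{n+1}=\mathcal T^{\pi_n}\zeta_n$ for all $n$. Then $\sup_{x,a}d_p((\zeta_n)_{x,a},\zeta^\pi_{x,a})\to0$.*

*Proof.* Let $\phi_\omega(x,a)$ and $\phi^n_\omega(x,a)$ be the characteristic functions of $\zeta^\pi_{x,a}$ and $(\zeta_n)_{x,a}$ at $\omega\in\mathbb R$. Write $(\pi f)(x):=\int f(x,\cdot)\,d\pi_x$. Then
$$\phi_\omega=e^{i\omega r}P(\pi\phi_{\gamma\omega}),$$
so $\phi_\omega$ is continuous in $a$ by (T1) and (T2). By (T3),
$$\big\|P(\pi_n\phi^n_{\gamma\omega})-P(\pi\phi_{\gamma\omega})\big\|\le\|\phi^n_{\gamma\omega}-\phi_{\gamma\omega}\|+C\int\big|\pi_n\phi_{\gamma\omega}-\pi\phi_{\gamma\omega}\big|\,d\mu.$$
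The integral tends to zero by weak convergence and dominated convergence.

Under either recursion, $\varepsilon(\omega):=\limsup_n\|\phi^n_\omega-\phi_\omega\|$ therefore satisfies
$$\varepsilon(\omega)\le\varepsilon(\gamma\omega)\le\dots\le\varepsilon(\gamma^j\omega)\le2\bar r\gamma^j|\omega|.$$
Hence $\varepsilon\equiv0$.

If the conclusion failed, there would be points $(x_n,a_n)$ and a subsequence along which $(\zeta_n)_{x_n,a_n}$ and $\zeta^\pi_{x_n,a_n}$ converge weakly to different laws on $[-\bar r,\bar r]$. Since $\varepsilon\equiv0$, these laws would have the same characteristic function, a contradiction. ∎
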